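# Maximizing Concave Functions with Polynomial Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [7], Cohen and Megiddo showed how to maximize a concave function of $d$ variables, for fixed $d$, in $O(TC^d)$ operations. The function has to be given by a piecewise affine algorithm which performs $T$ operations, $C$ of them comparisons. Toledo [18] allowed comparisons between polynomials of bounded degree, at the price of raising the exponent of $C$ to $2^d-1$. We show that for minimum envelopes of concave polynomials of fixed degree the true exponent is polynomial in $d$, but is not linear.

Suppose $g$ is the minimum of finitely many polynomials which are concave on a compact convex semialgebraic set of constant description size. Suppose that these polynomials and the affine functions lie in a given space of dimension $D+1$, and that an algorithm of bounded degree finds the minimal polynomial at any given point. We maximize $g$ in $O(TC^{dD})$ operations on a real RAM with root finding. On the other hand, every method which uses the algorithm as a black box needs $\Omega((C/\log C)^{e})$ operations, where $e=(\sqrt{2/27}-o(1))\,d^{3/2}$. The lower bound holds for randomized methods, piecewise linear functions, and quadratic comparisons.

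## 1 Introduction

*Parametric search* [14] maximizes a concave function $g$ by simulating an algorithm $\mathcal A$ for $g$ at the unknown maximizer. Suppose $\mathcal A$ performs $T$ operations, $C$ of them comparisons. If it compares only affine functions of its input, then in any fixed dimension $d$ the maximum can be found in $O(TC^d)$ operations [7]; see also Norton, Plotkin, and Tardos [17]. The reason is that a comparison defines a hyperplane, and on a hyperplane we face a concave problem of lower dimension.

A polynomial comparison defines a curved surface, on which concavity is lost. Toledo [18] overcame this by nesting simulations, so that the number of steps is roughly squared with each dimension. This gives $O(TC^{2^d-1})$ operations; see also the survey [2]. One may ask whether this explosion is necessary, and whether the affine hypothesis of [7] matters at all. We prove two results.

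i. Suppose $g$ is a minimum envelope of concave polynomials on a compact convex set of constant description size, and $\mathcal A$ has bounded degree and returns an active piece. Then the exponent is at most $dD$, where $D+1$ is the dimension of a given space containing the pieces and the affine functions (Theorem 7.1). For pieces of fixed degree this is a polynomial in $d$. For the flow, path and tree problems of [18], with nonnegative concave polynomial weights, the exponent is at most $D$ (Theorem 9.1).

ii. In the black-box model the exponent is $\Omega(d^{3/2})$, even if $g$ is piecewise linear and the comparisons are quadratic (Theorem 8.1). So the bound of [7] does not extend beyond piecewise affine algorithms. Our construction violates it already for $d=25$.

These results do not settle everything. Toledo's method also handles concave piecewise polynomial functions which are not envelopes, and our upper bound does not. His exponent is also the smaller one when $d$ is small relative to the degree. For piecewise linear functions a gap remains between $d^{3/2}$ and $d^2$. Finally, the lower bound does not apply to methods which exploit a short explicit program or the encoding length of the pieces, as in [8].

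Several of our tools are borrowed. The recursion on hyperplanes comes from [7, 17]. Linearizing polynomials by lifting is standard [19], and the convex hull of the lifted points underlies moment relaxations [11]. Replacing a cell by a simplex inside it is a device of Clarkson [6] and Meiser [15]. Nested instances which must be uncovered one at a time appear in lower bounds for parallel optimization [16] and for multi-pass linear programming [5]. The main new ingredient is in the lower bound: information is stored in a variance, so that it later disappears and the same coordinate can be used again.

Section 2 states the problem. Section 3 lifts it to a space where the pieces are affine and treats hyperplane queries there. Section 4 deals with batches of comparisons. The algorithm appears in Section 5, its correctness is proved in Section 6, and its cost is bounded in Section 7. Section 8 contains the lower bound, and Section 9 contains applications.

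## 2 Preliminaries

**Definition 2.1** An algorithm $\mathcal A$ with input $x\in R^d$ has *degree* $\delta$ if, along every computation path, each intermediate value is a polynomial in $x$ of degree at most $\delta$. A *comparison* branches on the sign of such a value. Piecewise affine algorithms have degree 1.

i. Denote by $T$ and $C$ the maximum numbers of operations and of comparisons on a path.

ii. Suppose the comparisons are made in $r$ *phases*, where phase $i$ consists of at most $C_i\ge1$ comparisons, all known when the phase starts. Denote $\Gamma=\sum_{i=1}^r(1+\lfloor\log_2C_i\rfloor)$. With one comparison in each phase, $\Gamma=C$.

Let $1,\phi_1,\dots,\phi_D$ be linearly independent polynomials of degree at most $\delta$, where $\phi_i(x)=x_i$ for $i\le d$. Denote their span by $V$. Thus $d\le D\le\binom{d+\delta}{d}-1$. Throughout, $d$ and $\delta$ are constants.

**Remark 2.2** We work on a real RAM which finds the real roots of a polynomial of bounded degree in one step. A set is *simple* if it is defined by a first-order formula over the reals of bounded length, with arbitrary real parameters. Projections, closures and convex hulls of simple sets are simple (for convex hulls, by Carathéodory's theorem). A simple set has $O(1)$ connected components, each of them simple. In $O(1)$ operations one can compute these components, test emptiness, find a point of the set, and maximize a polynomial of bounded degree over it if it is compact [3].

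**Problem 2.3** Let $\mathcal Q\subset R^d$ be a given simple compact convex set. Let $\mathcal C\neq\emptyset$ (the *pieces*) and $\mathcal H$ (the *constraints*) be finite subsets of $V$ whose members are concave on $\mathcal Q$. Denote
$$g(x)=\min_{p\in\mathcal C}p(x),\qquad \mathcal R=\{x\in\mathcal Q: h(x)\ge0\text{ for all }h\in\mathcal H\}.$$
The sets $\mathcal C$ and $\mathcal H$ are accessible only through an algorithm $\mathcal A$ of degree $\delta$. For $x\in\mathcal R$ it returns an *active* piece, i.e., a piece $p$ with $p(x)=g(x)$. For $x\in\mathcal Q\setminus\mathcal R$ it returns a constraint $h$ with $h(x)<0$. The output depends only on the computation path. Find a maximizer of $g$ over $\mathcal R$, or recognize that $\mathcal R=\emptyset$.

For a set $Y\subset R^d$ and a polynomial $p$, denote by $Y_p$ the set of points of $Y$ at which the sign of $p$, as a function on $Y$, is not locally constant.

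**Proposition 2.4** *If $Y$ is simple and nonempty and $\deg p\le\delta$, then $Y_p$ is simple and $\dim Y_p<\dim Y$. The sign of $p$ is constant on every connected subset of $Y\setminus Y_p$.*

*Proof:* Let $Y^s$ be the part of $Y$ where $p$ has sign $s$. Then $Y_p=Y\cap\bigcup_s(\overline{Y^s}\setminus Y^s)$. Every nonempty semialgebraic set $W$ satisfies $\dim(\overline W\setminus W)<\dim W$ [4, Section 2.8]. The last assertion holds because a locally constant function on a connected set is constant. ∎

## 3 Hyperplane queries in the lifted space

Denote $\nu(x)=(\phi_1(x),\dots,\phi_D(x))$, and let $\mathcal M\subset R^D$ be the convex hull of $\nu(\mathcal Q)$. It is simple and compact. Let $\pi:R^D\to R^d$ be the projection on the first $d$ coordinates, so that $\pi(\mathcal M)=\mathcal Q$. For $p\in V$, let $\hat p$ be the affine function on $R^D$ with $\hat p\circ\nu=p$.

**Proposition 3.1** *If $p\in V$ is concave on $\mathcal Q$, then $\hat p(m)\le p(\pi(m))$ for all $m\in\mathcal M$.*

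*Proof:* Write $m$ as a convex combination $\sum\alpha_i\nu(x^i)$ with $x^i\in\mathcal Q$. Then $\hat p(m)=\sum\alpha_ip(x^i)\le p(\sum\alpha_ix^i)=p(\pi(m))$. ∎

Our procedures share an *incumbent*, which is the best point of $\mathcal R$ found so far. Its value is denoted by $\beta$, and initially $\beta=-\infty$. No piece is used before $\beta$ is finite. For a set $S$ of pieces and constraints, denote
$$K(S)=\{m\in\mathcal M:\ \hat p(m)>\beta\text{ for all pieces }p\in S,\ \ \hat h(m)\ge0\text{ for all constraints }h\in S\}.$$
This set is convex. It can only shrink when $\beta$ increases or $S$ grows.

**Problem 3.2** [The query $(F,Y)$] Given are a flat $F\subset R^D$ and a simple set $Y\subset\mathcal Q\cap\pi(F)$. Possibly after improving the incumbent, find a set $S$ with $|S|\le(D+1)^2$ such that
$$K(S)\cap F\cap\pi^{-1}(Y)=\emptyset .$$

The query with $Y=\mathcal Q\cap\pi(F)$ is called the *full query* for $F$. Its answer satisfies $K(S)\cap F=\emptyset$. By Helly's theorem, whenever $K(S)\cap F=\emptyset$, the same is true of a subset of $S$ of size at most $\dim F+1$. We assume that answers to full queries are trimmed to this size.

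The full query for $R^D$ solves Problem 2.3. Indeed, a point $x\in\mathcal R$ with $g(x)>\beta$ would satisfy $\nu(x)\in K(S)$.

When $Y$ is curved, $K(S)$ may meet $F\cap\pi^{-1}(Y)$ in several components, which follow different computation paths. Their number can grow with $|S|$. The next theorem keeps $|S|$ bounded without losing information.

**Theorem 3.3** *Suppose $\dim F=f$ and $|S|=O(1)$, and let $K_0$ be the present set $K(S)\cap F$. With $O(1)$ full queries for hyperplanes of $F$ and $O(1)$ further operations, we can find a set $S'$ such that $|S'|\le(f+1)^2$ and $K(S')\cap F\subset K_0$.*

*Proof:* If $K_0=\emptyset$, apply Helly's theorem. Otherwise, let $B$ be a box containing $\mathcal M$. Let $P$ be the polytope cut from $B\cap F$ by the inequalities $\hat p\ge\beta$ and $\hat h\ge0$ for the members of $S$. Then $K_0\subset P$.

If $\dim P<f$, make the full query for a hyperplane of $F$ containing $P$, and add the answer to $S$. Now $K(S)\cap F=\emptyset$, and Helly's theorem applies.

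Suppose $\dim P=f$. For each piece $p\in S$, the function $\hat p-\beta$ is nonnegative on $P$ and positive somewhere on $P$. It is therefore positive on $\operatorname{rel\,int}P$. Hence
$$\mathcal M\cap\operatorname{rel\,int}P\subset K_0 .$$
Triangulate $P$ into $O(1)$ simplices of dimension $f$. For each hyperplane $H$ of $F$ spanned by a facet of one of them, make the full query, and denote the answer by $S_H$. Thus $|S_H|\le f$. Let $S^+$ be the union of $S$ and all the sets $S_H$. If $K(S^+)\cap F=\emptyset$, apply Helly's theorem.

Otherwise, pick $m\in K(S^+)\cap F$. This point lies in $P$ and on none of the hyperplanes, so it is in the relative interior of a simplex $\Delta$ of the triangulation. Let $S'$ be the union of the sets $S_H$ over the facets of $\Delta$. (If $f=0$, there are no hyperplanes and $S'=\emptyset$.) Then $|S'|\le f(f+1)$. The convex set $K(S')\cap F$ contains $m$ and avoids the relative boundary of $\Delta$. So it is contained in $\mathcal M\cap\operatorname{rel\,int}\Delta\subset K_0$. ∎

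We refer to the replacement of $S$ by $S'$ as *reducing* $S$.

## 4 Employing nets

The following proposition takes the place of the multi-dimensional search used in [7]. It is not needed when each phase has a single comparison.

**Proposition 4.1** *Let $c$ be a constant. From any list of $n$ polynomials of degree at most $\delta$ we can select, in $O(n)$ operations, a sublist of size $O(1)$, called a net, with the following property. Suppose $W\subset R^d$ is defined by a formula of length at most $c$, and every member of the net has constant sign on $W$. Then at most $n/2$ members of the list have nonconstant sign on $W$.*

*Proof:* Regard polynomials as points in the space of coefficients. By quantifier elimination, those with nonconstant sign on $W$ form a semialgebraic set of bounded description size. For such ranges in fixed dimension, one can find in linear time $O(1)$ of $n$ given points so that every range with more than $n/2$ of the points contains a selected one [1, 13]. ∎

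## 5 The algorithm

The algorithm runs $\mathcal A$ symbolically, with polynomials as intermediate values. It keeps one run for each connected component of a set $X$. A run is either finished or has a list of *pending* comparisons from its current phase.

**Algorithm 5.1** [Answer the query $(F,Y)$]

**Step 1.** If $Y$ is finite, run $\mathcal A$ at each point of $Y$ and update the incumbent. Let $S$ be the set of outputs. Reduce $S$ and return it.

**Step 2.** Set $S=\emptyset$ and $X=\mathcal M\cap F\cap\pi^{-1}(Y)$. Give each component of $X$ a run which stands at the start of the first phase.

**Step 3.** Repeat the following *round* until all runs are finished.

i. For each unfinished run, select a net from its pending list. For each $p$ in the net, answer the query $(F,Y_p)$ recursively and add the answer to $S$.

ii. Reduce $S$, and compute $X'=K(S)\cap F\cap\pi^{-1}(Y)$.

iii. Give each component $A'$ of $X'$ a copy of the run of the component of $X$ that contains $A'$. In this copy, resolve each pending comparison whose sign is constant on $\pi(A')$. If none remains pending, advance the run to its next phase or to its end. Finally, replace $X$ by $X'$ and discard the old runs.

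**Step 4.** For each component $A$ of $X$ whose run returned a piece $p$, maximize $p$ over the closure of $\pi(A)$, and update the incumbent with the maximizer. Add the outputs of all the runs to $S$. Reduce $S$ and return it.

## 6 Correctness

We use induction on $(\dim F,\dim Y)$ in lexicographic order. The calls in Step 3.i lower $\dim Y$ by Proposition 2.4, and the calls made while reducing lower $\dim F$. So the depth of the recursion is bounded, and all the sets $Y$ are simple. After every reduction $|S|\le(D+1)^2$. Hence the formulas for $X$, $X'$, their components, and the projections of these components have lengths bounded independently of the number of rounds. We take the constant $c$ of Proposition 4.1 accordingly. In particular, there are $O(1)$ runs at any time.

Consider Step 1, and let $m\in\mathcal M$ project to $x\in Y$. If the output at $x$ is a piece $p$, then $\hat p(m)\le p(x)\le\beta$ by Proposition 3.1. If it is a constraint $h$, then $\hat h(m)\le h(x)<0$. In both cases $m\notin K(S)$. By Theorem 3.3, the reduced set is a valid answer.

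Step 3 maintains the invariant that, for each component $A$ of $X$, every input in $\pi(A)$ follows the run of $A$ as far as that run has been resolved. Indeed, Theorem 3.3 gives $X'\subset X$. So each component $A'$ of $X'$ lies in a component $A$ of $X$, and Step 3.iii records only signs which hold throughout $\pi(A')$.

Let $p$ belong to the net selected for $A$. By induction and Theorem 3.3, the connected set $\pi(A')$ avoids $Y_p$, so $p$ has constant sign on it. By Proposition 4.1, the pending list is at least halved in each round. Thus phase $i$ takes at most $1+\lfloor\log_2C_i\rfloor$ rounds, and all runs are finished after at most $\Gamma$ rounds.

In Step 4, suppose the run of $A$ returned a piece $p$. Then $\pi(A)\subset\mathcal R$ and $g=p$ on $\pi(A)$. Both statements extend to the closure, since $\mathcal R$ is closed and $g$ is continuous. So the update is legitimate, and after it $\hat p(m)\le p(\pi(m))\le\beta$ for all $m\in A$. If the run returned a constraint $h$, then $\hat h<0$ on $A$. It follows that the enlarged set $S$ excludes every component of $X$. Since $K(S)\cap F\cap\pi^{-1}(Y)\subset X$, this set is empty, and it stays empty after the reduction.

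## 7 Complexity

Denote by $t(f,j)$ the maximum cost of a query with $\dim F=f$ and $\dim Y\le j$. Since $Y\subset\pi(F)$, a full query costs at most $t_f=t(f,\min\{f,d\})$. Put $t_{-1}=0$. Copying or advancing a run takes $O(T)$ operations, and so does processing its pending list. Therefore
$$t(f,0)=O(T+t_{f-1}),\qquad t(f,j)=O\bigl(\Gamma\cdot(T+t(f,j-1)+t_{f-1})\bigr).$$
It follows that $t_f=O(\Gamma^{\min\{f,d\}}(T+t_{f-1}))$. Summing the exponents over $f=1,\dots,D$ gives the following theorem.

**Theorem 7.1** *For fixed $d$ and $\delta$, Problem 2.3 can be solved deterministically, in the model of Remark 2.2, with*
$$O\bigl(T\,\Gamma^{\,dD-d(d-1)/2}\bigr)$$
*operations.*

For example, the exponent is $O(d^3)$ for concave quadratic pieces and $d(d+1)/2$ for affine pieces. The degree of the comparisons affects only the constant factor.

## 8 A lower bound

We now regard $\mathcal A$ as a computation tree, with polynomials at the internal nodes and pieces at the leaves. A *probe* specifies a sequence of signs. It returns the label of the node reached by following these signs from the root, or reports that there is no such node. The signs need not be realized by any input. A *black-box method* learns about $\mathcal A$ only through probes, and may otherwise compute freely. This covers both numerical and symbolic runs, and hence the methods of [7, 17, 18] and Algorithm 5.1. For affine comparisons, $O(C^{d+1})$ probes suffice [7].

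**Theorem 8.1** *Let $k,a\ge1$ and $d\ge k(k+3)/2+2a$ be fixed integers, and let $e=k(a+1)$. Consider trees of depth at most $C$, with comparisons of degree at most 2, which return an active piece of a concave piecewise linear function on $[0,1]^d$. Suppose a randomized black-box method finds a maximizer with probability at least $1/2$ for every such tree. Then it makes $\Omega((C/\log C)^e)$ probes in the worst case.*

The choice $k=3$, $a=8$ gives $e=27$ in dimension 25. The choice $k=\lfloor\sqrt{2d/3}\rfloor$, with the largest admissible $a$, gives $e=(\sqrt{2/27}-o(1))\,d^{3/2}$.

The function depends on a long sequence of secrets, and a probe typically uncovers at most one more of them. The tree can nevertheless be shallow, because it can read a late secret from a good input point and then skip all the earlier ones. The schedule below has $e$ nested levels of such skips, which is more than the number of coordinates. This is possible because most secrets are read from variances. A skipped part of the sequence contributes only an additive constant, and a variance does not see it.

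### 8.1 The function

We may assume that $d=k(k+3)/2+2a$. Write a point of $R^d$ as $y=(u,z,w,v)$, where $u\in R^k$, $z,v\in R^a$, and $w=(w_{jl})_{1\le j\le l\le k}$. Let $U_j$ and $Z_i$ be indeterminates. Define a linear functional $E_y$ on the span of $1,U_j,Z_i,U_jU_l,Z_i^2$ by
$$E_y(1)=1,\quad E_y(U_j)=u_j,\quad E_y(Z_i)=z_i,\quad E_y(U_jU_l)=w_{jl},\quad E_y(Z_i^2)=v_i .$$
If $f$ is affine in $U$, or $f=Z_i$, denote $\operatorname{Var}_y(f)=E_y(f^2)-E_y(f)^2$. This is a polynomial of degree at most 2 in $y$, and it may be negative. It does not change when a constant is added to $f$.

**Definition 8.2** Let $L\ge2$. The *schedule* is the complete $L$-ary tree of depth $e$. Its nonroot nodes are called *events*, and are numbered $1,\dots,N$ in postorder. Thus $L^e\le N\le2L^e$.

i. The subtree of an event $t$ is an interval of events, denoted by $[t^-,t]$.

ii. The depths $1,\dots,e$ receive, in this order, the types
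$$(1,0),(1,1),\dots,(1,a),\ (2,0),\dots,(2,a),\ \dots,\ (k,0),\dots,(k,a).$$
An event of type $(j,0)$ is a *guard* of level $j$. An event $t$ of type $(j,i)$ with $i\ge1$ is an *$i$-digit*, and $b(t)$ denotes its ancestor of type $(j,0)$.

iii. Let $M=12eLN$. Each event $t$ has a *secret* $s_t\in\{1,\dots,M\}$ and a *scale* $\rho_t$, where $\rho_1=1/(1000N^2M^2)$ and $\rho_{t+1}=\rho_t^3$.

Define
$$u_j^*=\sum_{b\text{ a guard of level }j}\rho_{b^-}s_b,\qquad z_i^*=\sum_{t\text{ an }i\text{-digit}}\rho_ts_ts_{b(t)} ,$$
and put $w^*_{jl}=u_j^*u_l^*$ and $v_i^*=(z_i^*)^2$. The resulting point $y^*$ lies in $[0,1]^d$, and $E_{y^*}$ is evaluation at $(u^*,z^*)$.

For a guard $b$ of level $j$, define
$$\sigma_b=\Bigl(U_j-\sum_{c<b,\ c\text{ a guard of level }j}\rho_{c^-}s_c\Bigr)\Big/\rho_{b^-} .$$
It depends only on the secrets of events before $b^-$. For an $i$-digit $t$, define
$$\lambda_t=\sum_{r\le t,\ b(r)<t}\rho_rs_rs_{b(r)}+\sum_{r\le t,\ b(r)>t}\rho_rs_r\sigma_{b(r)} ,$$
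where $r$ ranges over $i$-digits. This is an affine function of $U$, and it depends only on $s_1,\dots,s_t$.

The *penalties* are the following affine functions of $y$. Each has a *date*.

| | Defined for | Penalties | Date |
|---|---|---|---|
| (P1) | a guard $b$ | $3-4E_y(\sigma_b)$ and $4E_y(\sigma_b)-4M-1$ | $b^-$ |
| (P2) | a guard $b$ and $\tau\in\{1,\dots,M\}\setminus\{s_b\}$ | $3-4E_y((\sigma_b-\tau)^2)$ | $b^-$ |
| (P3) | a guard $b$ | $8E_y((\sigma_b-s_b)^2)-1$ and $\pm4E_y(\sigma_b-s_b)-1$ | $b$ |
| (P4) | an $i$-digit $t$ | $\pm100\rho_t^{-2}E_y(Z_i-\lambda_t)-1$ and $\pm100\rho_t^{-2}E_y(Z_i^2-\lambda_t^2)-1$ | $t$ |

Let $\Lambda\ge1$ bound all penalties on $[0,1]^d$, for all choices of secrets. The *weighted value* of a penalty $\ell$ of date $t$ is $\Lambda^{-t}\ell(y)$. Define $-g(y)$ to be the maximum of 0 and all the weighted values. Then $g$ is concave and piecewise linear.

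We say that $\ell$ is *violated* at $y$ if $\ell(y)\ge1$. If a penalty of date $t$ is violated, then its weighted value is at least $\Lambda^{-t}$, while that of any later penalty is at most $\Lambda^{-t}$. In this case later penalties can be ignored in evaluating $g(y)$.

**Proposition 8.3** *The maximum of $g$ is 0. Every maximizer $y$ satisfies $|E_y(\sigma_N)-s_N|\le1/4$.*

*Proof:* We show that no penalty is positive at $y^*$. If $c>b$ are guards of the same level, then $\rho_{c^-}\le\rho_{b+1}=\rho_b^3$. Also $\rho_{b^-}\ge\rho_b$. Hence
$$0\le\sigma_b(u^*)-s_b\le NM\rho_b^2\le1/1000 ,$$
which settles (P1), (P2) and (P3).

Let $t$ be an $i$-digit, and consider $z_i^*-\lambda_t(u^*)$. An $i$-digit $r>t$ contributes at most $M^2\rho_t^3$. An $i$-digit $r\le t$ with $b(r)>t$ contributes, in absolute value, at most $M\cdot NM\rho_{b(r)}^2\le NM^2\rho_t^3$. The other terms cancel. So
$$|z_i^*-\lambda_t(u^*)|\le2N^2M^2\rho_t^3\le\rho_t^2/500 .$$
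Since $0\le z_i^*\le1$, the squares differ by at most $3\rho_t^2/500$. This settles (P4).

Thus $g(y^*)=0$, and no penalty is positive at any maximizer. The last assertion follows from (P3), because the event $N$ is a guard. ∎

### 8.2 Reading a digit

**Proposition 8.4** *Let $t$ be an $i$-digit. There is a procedure which uses only the secrets of events before $t^-$, makes $O(\log M)$ comparisons of degree at most 2, and lists at most two integers. The list is determined by the outcomes of the comparisons. If $y\in[0,1]^d$, $\operatorname{Var}_y(\sigma_{b(t)})\ge1/4$, and no penalty (P4) of $t$ is violated at $y$, then $s_t$ is on the list.*

*Proof:* Write
$$\lambda_t=\text{constant}+\lambda'+s_t\rho_t\sigma_{b(t)},\qquad \lambda'=\sum_{r<t,\ b(r)>t}\rho_rs_r\sigma_{b(r)} .$$
An $i$-digit $r$ which is a proper descendant of $t$ belongs to a deeper level. Its guard $b(r)$ is then a descendant of $t$, so $b(r)<t$. Therefore every $r$ occurring in $\lambda'$ precedes $t^-$. It follows that $\lambda'$, as well as $\sigma_{b(t)}$, depends only on the secrets of events before $t^-$.

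Consider
$$\Pi(\tau)=\rho_t^{-2}\bigl(\operatorname{Var}_y(\lambda'+\tau\rho_t\sigma_{b(t)})-\operatorname{Var}_y(Z_i)\bigr).$$
For fixed $\tau$ it has degree at most 2 in $y$. For $y$ as in the statement, it is a quadratic in $\tau$ with leading coefficient $\operatorname{Var}_y(\sigma_{b(t)})\ge1/4$.

Put $\theta=\rho_t^2/50$. Since (P4) is not violated, $|z_i-E_y(\lambda_t)|<\theta$ and $|v_i-E_y(\lambda_t^2)|<\theta$. Hence
$$|\operatorname{Var}_y(\lambda_t)-\operatorname{Var}_y(Z_i)|\le\theta+\theta(2+\theta)\le4\theta .$$
The constant in $\lambda_t$ does not affect the variance, so $|\Pi(s_t)|\le1/10$.

At most two integers satisfy $|\Pi(\tau)|\le1/10$. Otherwise, interpolation at three of them would bound the leading coefficient by $(\frac12+1+\frac12)/10<1/4$. To find those in $\{1,\dots,M\}$, first locate a minimizer of $\Pi$ in this range by binary search on the sign of $\Pi(\tau+1)-\Pi(\tau)$. Then use binary searches on the two monotone parts. On a path where the searches report more than two integers, list none. ∎

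### 8.3 The evaluation algorithm

Besides comparisons, the algorithm makes *guesses*, which are tests of the form "is $s_t=\tau$?". A guess does not involve $y$. Its outcome is built into the computation tree.

**Algorithm 8.5** [Find an active piece of $g$ at $y$]

**Step 1.** Set $t=0$ and enter the root of the schedule. On entering a node, examine its children $c$ from left to right, as described below. To *confirm* $c$ means to set $t=c$ and pass to the next child. Once a child is entered, we never return to its parent. When the current node has no unexamined child, go to Step 2.

i. Suppose $c$ is a guard. If $E_y(\sigma_c)\notin[\frac12,M+\frac12]$, go to Step 2. Otherwise, if $\operatorname{Var}_y(\sigma_c)\ge1/4$, enter $c$. Otherwise, find by binary search a value $\tau\in\{1,\dots,M\}$ nearest to $E_y(\sigma_c)$, and guess $s_c=\tau$. If the guess is right, confirm $c$. If it is wrong, go to Step 2.

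ii. Suppose $c$ is a digit. Guess each value listed by Proposition 8.4. If one of them is right, confirm $c$. Otherwise, enter $c$.

**Step 2.** For each of the at most $k$ guards $b$ with $b^-\le t+1<b$, find the values $\tau_1,\tau_2\in\{1,\dots,M\}$ nearest and second nearest to $E_y(\sigma_b)$. Guess $s_b=\tau_1$. Of the penalties (P2) of $b$, retain only the one for $\tau_2$ if the guess is right, and only the one for $\tau_1$ if it is wrong.

**Step 3.** Take the retained penalties, and all penalties of date at most $t+1$ other than (P2) for the guards of Step 2. Find the largest among their weighted values and 0, and return the corresponding piece.

**Proposition 8.6** *Algorithm 8.5 returns an active piece. On every path it makes $O(L\log L)$ comparisons of degree at most 2, and at most $3eL$ guesses. Moreover:*

*i. The event and the value of each guess are determined by the outcomes of the preceding comparisons and guesses.*

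*ii. Each compared polynomial, and the output, is determined by the preceding outcomes and the secrets of the events up to $t+1$, for the current value of $t$.*

*Proof:* By the postorder numbering, $t=c^--1$ whenever a child $c$ is examined. We claim that at the end of Step 1, either $t=N$ or some penalty of date $t+1$ is violated.

Suppose Step 1 ends while examining a guard $c$, so that $c^-=t+1$. If $E_y(\sigma_c)$ is out of range, then a penalty (P1) is violated. If the guess $\tau$ was wrong, then
$$E_y((\sigma_c-\tau)^2)=\operatorname{Var}_y(\sigma_c)+(E_y(\sigma_c)-\tau)^2<1/2 ,$$
and a penalty (P2) is violated.

Suppose instead that the current node has no unexamined child. If it is the root, then $t=N$. Otherwise it is the event $t+1$. If this event is a guard, then it was entered with variance at least $1/4$, and the first penalty in (P3) is violated. If it is a digit, then its guard was entered earlier, and so has variance at least $1/4$. The digit was entered because its secret was not listed. By Proposition 8.4, a penalty (P4) is violated. This proves the claim.

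Hence penalties of date greater than $t+1$ can be ignored. The identity displayed above shows that Step 2 retains the largest penalty (P2) of each guard it treats. So the output is active.

Step 1 examines at most $eL$ events, each with $O(\log M)$ comparisons and at most two guesses. Step 2 adds $O(\log M)$ comparisons and at most $k$ guesses. Step 3 amounts to locating $y$ in an arrangement of $O(N^2M^2)$ hyperplanes. In fixed dimension, point location among $n$ hyperplanes can be done by a tree of affine comparisons of depth $O(\log n)$ [9, 15]. We fix one such tree for each list of functions. Since $\log(NM)=O(\log L)$, the counts follow.

Part i holds by construction. For part ii, Steps 1 and 2 use secrets of events after $t$ only through guesses. Step 3 uses in addition only $s_{t+1}$. ∎

### 8.4 Proof of Theorem 8.1

Choose the secrets independently and uniformly. Fix the random choices of a method which makes at most $N-2$ probes. It suffices to show that it finds a maximizer with probability at most $1/3$.

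A probe is answered by following Algorithm 8.5 with the specified signs as the outcomes of the comparisons. Define the *blind answer* to the $r$th probe in the same way, except that every guess about an event greater than $r$ is declared wrong. In a blind answer $t$ never exceeds $r$. By Proposition 8.6.ii, the blind answer is determined by the probe and $s_1,\dots,s_{r+1}$.

Run the method with blind answers. By induction, its $r$th probe is a function of $s_1,\dots,s_r$. By Proposition 8.6.i, so are the events and values of all guesses made in answering this probe. Each guess about an event greater than $r$ is therefore actually right with probability $1/M$. If none of these guesses is right, in any of the probes, then the blind execution coincides with the true one. So the two executions differ with probability at most $3eLN/M=1/4$.

The output $y$ of the blind execution is a function of $s_1,\dots,s_{N-1}$, and so is $E_y(\sigma_N)$. By Proposition 8.3, $y$ is a maximizer for at most one value of $s_N$. Hence the true execution succeeds with probability at most $1/4+1/M\le1/3$.

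Thus more than $N-2\ge L^e-2$ probes are needed. By Proposition 8.6, for large $C$ we can choose $L=\Omega(C/\log C)$ so that the depth is at most $C$. ∎

## 9 Parametric extensions of problems

In many applications the polynomials enter only as weights in a combinatorial problem. The algorithm can then be run on the lifted weights, which gives a better exponent.

**Theorem 9.1** *Let $\mathcal Q$ and $V$ be as in Section 2, with $\mathcal Q\ne\emptyset$, and let $w_1,\dots,w_n\in V$ be concave and nonnegative on $\mathcal Q$. Let $\mathcal F$ be a nonempty family of subsets of $\{1,\dots,n\}$. Suppose a piecewise affine algorithm finds a member of $\mathcal F$ of minimum weight, for any nonnegative weights, in $T\ge n$ operations and with phase parameter $\Gamma$. Then*
$$g(x)=\min_{I\in\mathcal F}\sum_{i\in I}w_i(x)$$
*can be maximized over $\mathcal Q$ in $O(T\Gamma^D)$ operations, in the model of Remark 2.2.*

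*Proof:* The lifted weights $\hat w_i$ are nonnegative on $\mathcal M$. So the given algorithm evaluates $G(m)=\min_{I\in\mathcal F}\sum_{i\in I}\hat w_i(m)$ on $\mathcal M$, and it is piecewise affine in $m$. We have $G\circ\nu=g$, and $G\le g\circ\pi$ by Proposition 3.1. Hence a maximizer of $G$ projects to a maximizer of $g$.

Apply Algorithm 5.1 to $G$ in dimension $D$, with $\mathcal M$ as the domain and the affine functions as the space of pieces. The new lifting is the identity. Consider a comparison $p$ in Step 3.i. If $F\cap\{p=0\}$ is a hyperplane of $F$, it contains $Y_p$, and we make the full query for this hyperplane instead of the query $(F,Y_p)$. Otherwise $p$ has constant sign on $F$, and no query is needed. The recurrence of Section 7 becomes $t_0=O(T)$ and $t_f=O(\Gamma(T+t_{f-1}))$. ∎

**Parametric flows** Let $\mathcal F$ consist of the $s$-$t$ cuts of a network, so that $g$ is the value of a maximum flow. The preflow algorithm [10] is piecewise affine and strongly polynomial. For nonnegative concave quadratic capacities in $d$ parameters, the exponent of $\Gamma$ is $d(d+3)/2$, as opposed to $2^d-1$ in [18].

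**Parametric paths and trees** The same bound holds for maximizing the length of a shortest $s$-$t$ path or the weight of a minimum spanning tree, since the standard algorithms for these problems are piecewise affine [12]. If each weight is a sum of univariate polynomials of degree at most $\delta$, then we may take $D=d\delta$, and the exponent is linear in the number of parameters.

## References

[1] P. K. Agarwal and J. Matoušek. On range searching with semialgebraic sets. *Discrete Comput. Geom.*, 11:393–418, 1994.

[2] P. K. Agarwal and M. Sharir. Efficient algorithms for geometric optimization. *ACM Comput. Surveys*, 30:412–458, 1998.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] T. M. Chan and E. Y. Chen. Multi-pass geometric algorithms. *Discrete Comput. Geom.*, 37:79–102, 2007.

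[6] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.*, 2:195–222, 1987.

[7] E. Cohen and N. Megiddo. Maximizing concave functions in fixed dimension. In P. M. Pardalos, editor, *Complexity in Numerical Optimization*. World Scientific, 1993.

[8] D. Dadush, L. A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820, 2026.

[9] D. Dobkin and R. J. Lipton. Multidimensional searching problems. *SIAM J. Comput.*, 5:181–186, 1976.

[10] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *J. Assoc. Comput. Mach.*, 35:921–940, 1988.

[11] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11:796–817, 2001.

[12] E. L. Lawler. *Combinatorial Optimization: Networks and Matroids*. Holt, Rinehart and Winston, 1976.

[13] J. Matoušek. Approximations and optimal geometric divide-and-conquer. *J. Comput. System Sci.*, 50:203–208, 1995.

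[14] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *J. Assoc. Comput. Mach.*, 30:852–865, 1983.

[15] S. Meiser. Point location in arrangements of hyperplanes. *Inform. and Comput.*, 106:286–303, 1993.

[16] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10:451–463, 1994.

[17] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. *J. Algorithms*, 13:79–98, 1992.

[18] S. Toledo. Maximizing non-linear concave functions in fixed dimension. In *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, pages 676–685. IEEE, 1992.
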